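# Minimax Rates for Off-Policy Value Learning with and without Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

An off-policy learner can escape the "deadly triad" by giving up bootstrapping and regressing on importance-sampled returns. We determine what this costs in samples. Suppose that the behavior and target policies satisfy $\mu\ge x\pi$, as in modified Retrace, that $n$ independent transitions start from the stationary distribution of $\mu$, and that the value function lies in a given bounded class. We construct a temporal difference estimator with error $O(\sum_k\gamma^k\eta(nx^k))$, where $\eta(N)$ is the usual entropy bound for regression from $N$ examples. It needs neither Bellman completeness nor bounded state density ratios, and it also learns $Q^*$ when every action has probability at least $x$. For prediction, the bound is minimax optimal up to $\log^2 n$ for every nontrivial convex, positively homogeneous class. For Hölder and similarly rich classes with entropy exponent $\beta$, accuracy $\epsilon$ takes $\epsilon^{-\max\{p,\,2+\beta\}}$ samples, where $p=\log x/\log\gamma$. Learners that see only the first feature vector of each independent rollout take $\epsilon^{-(\max\{p,2\}+\beta)}$. Both exponents are exact. The results are statistical: we do not give an efficient implementation of the estimator.

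## 1 IMPORTANCE OF BOOTSTRAPPING

Bootstrapping, function approximation and off-policy data can together cause divergence [Sutton and Barto, 2018]. Regression on importance-sampled returns has no such instability. The effort spent on stabilizing temporal difference (TD) learning therefore rests on a belief that bootstrapping uses off-policy data better. This paper gives that belief a precise form and proves it.

One line of work studies stability. Sutton et al. [2008] introduced gradient TD, and Sutton et al. [2016] introduced emphatic TD. Munos et al. [2016] truncated the importance ratios in Retrace, which can still diverge with linear features [Touati et al., 2018]. Chen et al. [2023] proposed modified Retrace (MRetrace), which multiplies the discount by $x(s)=\min_a\mu(a|s)/\pi(a|s)$. Their key inequality is $x(s)\mathbf P_\pi(s,s')\le\mathbf P_\mu(s,s')$. It makes the key matrix positive definite, but the resulting fixed point belongs to a more heavily discounted problem. We ask how well the original problem can be solved from this inequality alone.

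A second line studies sample complexity. Munos and Szepesvári [2008] assume that the class is nearly closed under the Bellman operator. Chen and Qi [2022] obtain the supervised nonparametric rate under boundedness conditions on the densities. Amortila et al. [2026] assume an invertible key matrix, and van der Laan and Kallus [2026] use estimated occupancy ratios. Xie and Jiang [2021] need only realizability, but require every transition distribution to be dominated by the data distribution. Under weaker coverage, errors can be amplified exponentially in the horizon [Wang et al., 2021]. For partially observed processes, Hu and Wager [2023] found a minimax exponent set by policy overlap and mixing, attained by truncated importance sampling.

A third line compares TD with Monte Carlo (MC) directly. Cheikhi and Russo [2023] quantify the advantage of TD in tabular on-policy problems, where both methods converge at the rate $n^{-1/2}$.

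**Table 1:** Samples needed for mean absolute error $\epsilon$ under Assumptions 4.3 and 5.4, with $p=\log x/\log\gamma$. Logarithmic factors at the boundaries $p=2$ and $p=2+\beta$ are omitted.

| Problem | Samples | Supervised rate attained if |
|---|---|---|
| Supervised regression (classical) | $\epsilon^{-(2+\beta)}$ | |
| Off-policy, without bootstrapping | $\epsilon^{-(\max\{p,2\}+\beta)}$ | $\gamma^2<x$ |
| Off-policy, with bootstrapping | $\epsilon^{-\max\{p,\,2+\beta\}}$ | $\gamma^{2+\beta}<x$ |

**Our contributions:** We show that the MRetrace coefficient can be charged to the sample size, leaving the discount unchanged. With independent stationary samples and a realizable bounded class, we prove three results.

1. For any class, the error in prediction and control is at most a constant times a discounted sum of regression bounds at sample sizes $n,nx,nx^2,\dots$ (Theorem 4.2).
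2. For any nontrivial convex, positively homogeneous class, the supervised learning curve determines the minimax off-policy prediction error up to $\log^2n$ (Theorem 5.3).
3. For the classes of Table 1 and $p>2$, the exponents $p$ and $\beta$ add without bootstrapping. Bootstrapping lowers the exponent to $\max\{p,2+\beta\}$ (Theorem 5.5).

To our knowledge, neither this characterization nor this separation was known. Our estimator borrows pairwise tests from Yatracos [1985]. Such tests were used for value functions by Xie and Jiang [2021] and van der Laan et al. [2026]. The idea that a density ratio bound divides the sample size is familiar from covariate shift [Ma et al., 2023]. The new step is a Bellman recursion for the tails of the error, in which each tail is tested at its own resolution.

Section 2 fixes the setting and Section 3 defines the estimator. Section 4 proves its rate, and Section 5 proves optimality and the separation.

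## 2 NOTATION AND BACKGROUND

Consider a Markov decision process with finite, arbitrarily large state and action sets and discount $\gamma\in(0,1)$. Rewards have finite support in $[-1,1]$. The behavior policy $\mu$ has a stationary distribution $d_\mu$. Fix $x\in(0,1)$ and define $p>0$ by
$$\gamma^p=x.$$
The data are $n$ independent transitions $(z_i,r_i,s_i')$ of one of two kinds.

**Prediction.** The target policy satisfies $\mu(a|s)\ge x\pi(a|s)$ for all $s,a$. Here $z=s\sim d_\mu$, and $(r,s')$ results from one step of $\pi$. This is the sub-sampled process used by Chen et al. [2023]. It is obtained by keeping each behavior transition with probability $x\rho$, where $\rho=\pi(a|s)/\mu(a|s)$, since the acceptance probability is then $x$ in every state. We set
$$V=V^\pi,\qquad y_i(f)=r_i+\gamma f(s_i'),\qquad e^+(s)=|e(s)|.$$

**Control.** The behavior policy satisfies $\mu(a|s)\ge x$ for all $s,a$, so there are at most $1/x$ actions. Here $z=(s,a)$ with $s\sim d_\mu$ and $a\sim\mu(\cdot|s)$. We set
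$$V=Q^*,\qquad y_i(f)=r_i+\gamma\max_af(s_i',a),\qquad e^+(s)=\max_a|e(s,a)|.$$

In both cases $\mathbb E[y_i(f)\mid z_i]=\mathcal Tf(z_i)$, where the Bellman operator $\mathcal T$ is a $\gamma$-contraction in the maximum norm with fixed point $V$. The TD error is $\delta_i(f)=y_i(f)-f(z_i)$, and
$$|y_i(f)-y_i(g)|\le\gamma\,(f-g)^+(s_i').\tag{1}$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under the law of $z$. The subscript in $(\cdot)_+$ denotes the positive part.

The learner observes $z$ through a feature $\phi(z)\in\mathcal X$. It is given a class $\mathcal F$ of functions $\mathcal X\to[-\frac12,\frac12]$, and we write $f(z)$ for $f(\phi(z))$. The problem is *realizable* if $V=f\circ\phi$ for some $f\in\mathcal F$.

Let $H(b)$ be the logarithm of the covering number of $\mathcal F$ at radius $b$ in the maximum norm, maximized over sets of at most $2n/x$ inputs. For real $N>0$, define
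$$\eta(N)=\min\Big\{1,\ \inf_{b>0}\Big[b+\sqrt{(H(b)+1)/N}\Big]\Big\}.\tag{2}$$
This is the usual entropy bound for regression from $N$ examples.

Unspecified constants may depend on $\gamma$, $x$ and $\mathcal F$. They never depend on $n$, the decision process or the feature map.

### 2.1 LEARNING WITHOUT BOOTSTRAPPING

Let $\mathcal E_{\rm TD}(n)$ be the minimax value of $\mathbb E\|\hat V-V^\pi\|_1$ in prediction. The infimum is over all learners that map the $n$ observed transitions to a function on $\mathcal X$. The supremum is over all decision processes, policies with $\mu\ge x\pi$, and feature maps for which the problem is realizable.

A *Monte Carlo learner* instead receives $n$ independent records
$$\big(\phi(s_0),\ (a_t,\rho_t,r_{t+1})_{t\ge0}\big),$$
each from an infinite rollout of $\mu$ with $s_0\sim d_\mu$. It sees all future actions, ratios and rewards. It does not see the features of successor states, so it cannot evaluate its estimate there. This covers any regression method applied to ordinary, per-decision, self-normalized or truncated importance-sampled returns of these rollouts. Let $\mathcal E_{\rm MC}(n)$ be the corresponding minimax error.

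### 2.2 THE LOCK EXAMPLE

All our lower bounds use a version of the standard combination lock. It has a depth $k\ge0$, a finite set of lanes with distribution $q$, and a vector $\theta$ with entries $\theta_i\in[-\frac12,\frac12]$. Its states are a sink $\bot$ and the pairs $(j,i)$ of a level $0\le j\le k$ and a lane $i$. There are two actions.

- *Go* moves $(j,i)$ to $(j+1,i)$ if $j<k$, and moves $(k,i)$ and $\bot$ to $\bot$.
- *Reset* moves any state to $(0,i)$ with a fresh lane $i\sim q$.

Taking *go* at $(k,i)$ pays $\pm1$ with mean $\theta_i$. All other rewards are zero. The target policy always goes, and the behavior policy goes with probability $x$. Hence
$$d_\mu(j,i)=(1-x)x^jq(i),\qquad V^\pi(j,i)=\gamma^{k-j}\theta_i,\qquad V^\pi(\bot)=0.\tag{3}$$

## 3 TAIL-TD ALGORITHM

### 3.1 MODIFIED RETRACE AND THE TAILS OF THE ERROR

For a bounded random variable $W\ge0$ and $m\in(0,1]$, the average of $W$ over its largest $m$-fraction is
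$$\operatorname{top}_m(W)=\max_{0\le w\le1,\ \mathbb Ew=m}\frac{\mathbb E[wW]}m=\min_{t\ge0}\Big\{t+\frac{\mathbb E(W-t)_+}m\Big\}.\tag{4}$$
This is the conditional value at risk [Rockafellar and Uryasev, 2002]. Both optima are attained by taking $t$ to be an upper $m$-quantile, with $w=1$ on $\{W>t\}$ and $w=0$ on $\{W<t\}$.

The quantity (4) is nonincreasing in $m$, equals $\mathbb EW$ at $m=1$, and is 1-Lipschitz in $W$ for the maximum norm. For a vector $v$, we write $\widehat{\operatorname{top}}_m(v)$ for (4) under the uniform distribution on its coordinates.

**Lemma 3.1.** *In both prediction and control, every function $e$ and every $m\in(0,1]$ satisfy*
$$\operatorname{top}_m\big(e^+(s')\big)\le\operatorname{top}_{mx}\big(|e(z)|\big).$$

*Proof.* By (4), it suffices to show that $\mathbb E(e^+(s')-t)_+\le x^{-1}\mathbb E(|e(z)|-t)_+$ for all $t\ge0$.

In prediction, the MRetrace inequality $x\mathbf P_\pi\le\mathbf P_\mu$ shows that the law of $s'$ is at most $d_\mu/x$. In control, $s'$ has law $d_\mu$, and
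$$(e^+(s')-t)_+\le x^{-1}\sum_a\mu(a|s')\,\big(|e(s',a)|-t\big)_+.\qquad\square$$

Thus one Bellman backup passes from a tail of mass $m$ to a tail of mass $mx$. A smaller tail contains fewer samples, but it is discounted and can be learned at a coarser resolution.

### 3.2 THE ERROR CRITERION

Let $c=(c_0,c_1,\dots)$ be nonnegative, summable and not zero. Define
$$\|e\|_c=\sum_{j\ge0}c_j\operatorname{top}_{x^j}(|e(z)|),\qquad\lambda_k=\sum_{j\le k}c_j\gamma^{k-j}.$$

**Lemma 3.2.**

(a) *If $c=(1,0,0,\dots)$, then $\|e\|_c=\|e\|_1$ and $\lambda_k=\gamma^k$.*

(b) *If $c_0=0$ and $c_j=x^{(j-1)/2}$ for $j\ge1$, then $\|e\|_2\le\|e\|_c$.*

(c) *In control, let $c_0=0$ and $c_j=2\gamma^{j-1}$ for $j\ge1$. If $\pi_f$ is greedy for $f$, then $\mathbb E_{s\sim d_\mu}[V^*(s)-V^{\pi_f}(s)]\le\|f-Q^*\|_c$.*

*Proof.* Part (a) is immediate.

For (b), the upper $u$-quantile of $|e|$ is at most $\operatorname{top}_{x^j}(|e|)$ when $x^j<u\le x^{j-1}$. Integrating its square gives
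$$\|e\|_2^2\le\sum_{j\ge1}x^{j-1}\operatorname{top}_{x^j}(|e|)^2\le\|e\|_c^2.$$

For (c), put $e=f-Q^*$ and run $\pi_f$ from $s_0\sim d_\mu$. By telescoping and greediness, the loss is
$$\sum_t\gamma^t\,\mathbb E\big[V^*(s_t)-Q^*(s_t,\pi_f(s_t))\big]\le2\sum_t\gamma^t\,\mathbb Ee^+(s_t).$$
The law of $s_t$ is at most $d_\mu/x^t$. By (4) and Lemma 3.1,
$$\mathbb Ee^+(s_t)\le\operatorname{top}_{x^t}(e^+(s'))\le\operatorname{top}_{x^{t+1}}(|e|).\qquad\square$$

### 3.3 THE ESTIMATOR

Put $N_k=nx^k$ and $\mathcal K=\{k\ge0:\eta(N_k)<1\}$. This set is finite, because $N_k>1$ on it. For each $k\in\mathcal K$, we build a set $\Psi_k$ of tests as follows.

1. Choose $b_k$ with $b_k+\zeta_k\le2\eta(N_k)$, where $\zeta_k=\sqrt{(H(b_k)+1)/N_k}$.
2. Cover $\{(f(z_i))_{i\le n}:f\in\mathcal F\}$ at radius $b_k$ in the maximum norm, using at most $e^{H(b_k)}$ vectors.
3. For each pair $g,g'$ in the cover, choose $w\in[0,1]^n$ with $\sum_iw_i=N_k$ that maximizes $\sum_iw_i|g_i-g_i'|$. Add to $\Psi_k$ the test $\psi_i=w_i\operatorname{sign}(g_i-g_i')/N_k$, with $\operatorname{sign}(0)=1$.

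All these choices use only $\phi(z_1),\dots,\phi(z_n)$. Each test satisfies $\sum_i|\psi_i|=1$ and $\sum_i\psi_i^2\le1/N_k$. It averages over the $N_k$ samples on which two coarse hypotheses disagree most.

Define
$$L_k(f)=\max_{\psi\in\Psi_k}\Big|\sum_i\psi_i\delta_i(f)\Big|,\qquad L(f)=\sum_{k\in\mathcal K}\lambda_kL_k(f).\tag{5}$$
*Tail-TD* returns any $\hat f\in\mathcal F$ that minimizes $L$ to within $\sum_{k\ge0}\lambda_k\eta(N_k)$. It uses one-step TD errors with the original discount and forms no products of importance ratios.

## 4 CONVERGENCE

We use a standard maximal inequality [Boucheron et al., 2013, Chapter 2]. If $X_1,\dots,X_M$ are centered and sub-Gaussian with variance proxy $\sigma^2$, then
$$\mathbb E\max_j|X_j|\le\sigma\sqrt{2\log(2M)}.\tag{6}$$
The first lemma shows that a tail average of mass $m$ can be estimated as if from $nm$ samples.

**Lemma 4.1.** *Let $Z_1,\dots,Z_n$ be independent copies of a finitely supported variable $Z$. Let $\mathcal G$ be a class of $[0,1]$-valued functions that has, on any $2n$ points, a maximum-norm cover of radius $b$ and size at most $e^H$. For $m\in(0,1]$ and $N=nm$,*
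$$\mathbb E\sup_{g\in\mathcal G}\Big|\widehat{\operatorname{top}}_m\big((g(Z_i))_i\big)-\operatorname{top}_m(g(Z))\Big|\le2b+5\sqrt{(H+1)/N}.$$

*Proof.* Write $\hat T(g)$ and $T(g)$ for the two tail averages. For $v,w\in[0,1]^n$, the minimizing $t$ in (4) can be taken in $[0,1]$, and $(v_i-t)_+\ge w_i(v_i-t)$. Therefore
$$\widehat{\operatorname{top}}_m(v)\ge\frac1N\sum_iw_iv_i-\Big|1-\frac1N\sum_iw_i\Big|.\tag{7}$$

*Bias.* The minimum formula in (4) gives $\mathbb E\hat T(g)\le T(g)$. Now apply (7) with $w_i=w(Z_i)$, where $w$ attains $T(g)$. The variable $\frac1N\sum_iw_i$ has mean 1 and variance at most $1/N$. Hence $\mathbb E\hat T(g)\ge T(g)-N^{-1/2}$.

*Fluctuation.* Let $\hat T'$ be computed from an independent sample $Z_1',\dots,Z_n'$. By Jensen's inequality,
$$\mathbb E\sup_g|\hat T-\mathbb E\hat T|\le\mathbb E\sup_g|\hat T-\hat T'|.$$
The right side is unchanged if each pair $(Z_i,Z_i')$ is swapped by an independent fair coin. Condition on the $2n$ points before swapping and fix a cover with values in $[0,1]$. Replacing $g$ by a cover vector costs at most $2b$.

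For each cover vector, fix an optimal pair $(w,t)$ in (4) for its $2n$ pooled values. The weights sum to $2N$, and $(v-t)_+=w(v-t)$ at every pooled point. After swapping, let $(v_i,w_i)$ and $(v_i',w_i')$ be the values and weights in the two samples. Put
$$D_1=\frac1N\sum_i(w_iv_i-w_i'v_i'),\qquad D_2=\frac1N\sum_i(w_i-w_i').$$
Then $\frac1N\sum_iw_i=1+D_2/2$ and $\frac1N\sum_iw_i'=1-D_2/2$. Using this $t$ in (4) for the first sample, and (7) for the second, gives
$$\hat T\le\frac1N\sum_iw_iv_i+\frac{|D_2|}2,\qquad\hat T'\ge\frac1N\sum_iw_i'v_i'-\frac{|D_2|}2.$$
By symmetry, $|\hat T-\hat T'|\le|D_1|+|D_2|$.

Both $D_1$ and $D_2$ are Rademacher sums in the coins. Their squared coefficients sum to at most $\sum_i(w_i+w_i')/N^2=2/N$. By (6), the expected maximum of each absolute value over the cover is at most $2\sqrt{(H+1)/N}$. Adding the bias and the covering error proves the lemma. $\square$

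**Theorem 4.2.** (Error of Tail-TD for an arbitrary class). *In both prediction and control, let $\epsilon_{\mathcal F}=\inf_{f\in\mathcal F}\|f-V\|_\infty$. Then*
$$\mathbb E\|\hat f-V\|_c\le\sum_{k\ge0}\lambda_k\big(33\,\eta(nx^k)+5\epsilon_{\mathcal F}\big).$$
*In particular, with $c=(1,0,0,\dots)$,*
$$\mathbb E\|\hat f-V\|_1\le33\sum_{k\ge0}\gamma^k\eta(nx^k)+\frac{5\epsilon_{\mathcal F}}{1-\gamma}.\tag{8}$$

*Proof.* Fix $f^\circ\in\mathcal F$ and put
$$\epsilon=\|f^\circ-V\|_\infty,\qquad e=\hat f-f^\circ,\qquad T_k=\operatorname{top}_{x^k}(|e(z)|).$$
Here $z$ is a fresh sample, so $T_k\in[0,1]$ is a function of the data.

*Step 1: the loss of $f^\circ$.* Condition on $z_1,\dots,z_n$, which fixes the tests. The TD errors $\delta_i(f^\circ)$ are then independent. Each lies in an interval of length 3, and its mean $(\mathcal Tf^\circ-f^\circ)(z_i)$ has absolute value at most $2\epsilon$.

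By Hoeffding's lemma, each centered test sum has variance proxy $9/(4N_k)$. There are at most $e^{2H(b_k)}$ tests, so (6) gives
$$\mathbb EL_k(f^\circ)\le2\epsilon+3\zeta_k\qquad(k\in\mathcal K).\tag{9}$$

*Step 2: a recursion on the sample.* Let $k\in\mathcal K$. Take cover vectors $g,g'$ for $\hat f,f^\circ$, and let $\psi$ be their test. Since $|e(z_i)-(g_i-g_i')|\le2b_k$,
$$\sum_i\psi_ie(z_i)\ge\widehat{\operatorname{top}}_{x^k}(|g-g'|)-2b_k\ge\widehat{\operatorname{top}}_{x^k}\big((|e(z_i)|)_i\big)-4b_k.$$
On the other hand,
$$e(z_i)=\delta_i(f^\circ)-\delta_i(\hat f)+y_i(\hat f)-y_i(f^\circ).$$
The weights $N_k|\psi_i|$ are feasible in (4). Together with (1), this yields
$$\widehat{\operatorname{top}}_{x^k}\big((|e(z_i)|)_i\big)\le4b_k+L_k(f^\circ)+L_k(\hat f)+\gamma\,\widehat{\operatorname{top}}_{x^k}\big((e^+(s_i'))_i\big).\tag{10}$$

*Step 3: a recursion on the population.* Apply Lemma 4.1 with $m=x^k$ to the class $\{|f-f^\circ|:f\in\mathcal F\}$ on the sample $(z_i)$. Apply it also to $\{(f-f^\circ)^+:f\in\mathcal F\}$ on the sample $(s_i')$. On any $2n$ points, both classes inherit a cover from $\mathcal F$ on at most $2n/x$ inputs. The sum $U_k$ of the two suprema therefore satisfies
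$$\mathbb EU_k\le4b_k+10\zeta_k.\tag{11}$$
Now (10) and Lemma 3.1 give
$$T_k\le\gamma T_{k+1}+\xi_k,\qquad\xi_k=4b_k+L_k(f^\circ)+L_k(\hat f)+U_k.\tag{12}$$
For $k\notin\mathcal K$, the same recursion holds with $\xi_k=1=\eta(N_k)$.

*Step 4: summation.* Since $T_k\le1$, iterating gives $T_j\le\sum_{k\ge j}\gamma^{k-j}\xi_k$. Hence $\|e\|_c\le\sum_k\lambda_k\xi_k$.

By construction, $L(\hat f)\le L(f^\circ)+\sum_k\lambda_k\eta(N_k)$. For $k\in\mathcal K$, (9) and (11) give
$$\mathbb E\big[4b_k+2L_k(f^\circ)+U_k\big]\le8b_k+16\zeta_k+4\epsilon\le32\eta(N_k)+4\epsilon.$$
Therefore $\mathbb E\|e\|_c\le\sum_k\lambda_k(33\eta(N_k)+4\epsilon)$.

Replacing $f^\circ$ by $V$ adds at most $\epsilon\sum_jc_j\le\epsilon\sum_k\lambda_k$. Taking the infimum over $f^\circ$ completes the proof. $\square$

**Assumption 4.3.** *There are $\beta>0$ and $C_0$ such that $H(b)\le C_0b^{-\beta}$ for all $b\in(0,1]$ and all $n$.*

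**Corollary 4.4.** *Assume realizability and Assumption 4.3. Put $\kappa=1/\max\{p,2+\beta\}$, and use the weights of Lemma 3.2 for each criterion.*

(a) *$\mathbb E\|\hat f-V\|_1$ and $\mathbb E\|\hat f-V\|_2$ are $O(n^{-\kappa})$, with an extra factor $\log n$ if $p=2+\beta$.*

(b) *In control, the expected loss of the greedy policy from $d_\mu$ is $O(n^{-\kappa})$ if $p<2+\beta$, and $O(n^{-\kappa}\log^2n)$ otherwise.*

*Proof.* Taking $b=N^{-1/(2+\beta)}$ for $N\ge1$ gives $\eta(N)\le C\min\{1,N^{-1/(2+\beta)}\}$. Put $S(N)=\sum_k\gamma^k\eta(Nx^k)$, so that
$$\sum_k\lambda_k\eta(nx^k)=\sum_jc_jS(nx^j).$$

For $N>1$, let $K$ be the least integer with $Nx^K\le1$. Then $\gamma^K\le N^{-1/p}$, so the terms of $S(N)$ with $k\ge K$ sum to $O(N^{-1/p})$. The earlier terms are bounded by a geometric progression with ratio $\gamma^{1-p/(2+\beta)}$. Its first term is $O(N^{-1/(2+\beta)})$ and its last is $O(N^{-1/p})$.

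Since also $S\le1/(1-\gamma)$, we obtain
$$S(N)\le C\min\{1,N^{-\kappa}\}\qquad(N>0),$$
with an extra factor $\log(2+N)$ if $p=2+\beta$.

Part (a) follows because $\kappa<1/2$, so $\sum_jx^{j(1/2-\kappa)}$ converges. For (b), $\sum_j\gamma^jx^{-j\kappa}$ converges if $p<2+\beta$. Otherwise $\gamma^j(nx^j)^{-\kappa}=n^{-\kappa}$ for each of the $O(\log n)$ indices with $nx^j>1$, and the remaining terms sum to $O(n^{-\kappa})$. $\square$

## 5 OPTIMALITY STUDIES

We address two questions about prediction. Can any learner improve on (8)? Can a learner match it without bootstrapping?

### 5.1 ABOUT THE BEST POSSIBLE ERROR

A *regression problem* consists of a known distribution $q$ on a finite set and a family $\Theta$ of vectors with entries in $[-\frac12,\frac12]$. An example is an index $i\sim q$ with a label $\pm1$ of mean $\theta_i$. Let $\mathcal R(N;q,\Theta)$ be the minimax value of $\mathbb E\sum_iq(i)|\hat\theta_i-\theta_i|$ from $\lfloor N\rfloor$ examples, over possibly randomized learners.

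The *supervised learning curve* $\mathcal R_{\mathcal F}(N)$ is the supremum of this value over finite lists of inputs $(u_i)$ and distributions $q$, with $\Theta=\{(f(u_i))_i:f\in\mathcal F\}$.

We use two elementary facts, which together make up Assouad's method [Tsybakov, 2009].

- **(F1)** Two $\pm1$ labels whose means lie in $[-\frac12,\frac12]$ and differ by $\Delta$ have KL divergence at most $4\Delta^2/3$. This follows from the $\chi^2$ bound.
- **(F2)** Suppose that two laws have KL divergence at most $1/2$, and that a parameter differs by $\Delta$ between them. Then any estimator has absolute error at least $\Delta/4$ on average over the two laws. Indeed, this average is at least $\Delta(1-\mathrm{TV})/2$, and $\mathrm{TV}\le1/2$ by Pinsker's inequality.

**Lemma 5.1.** *Let $q$ be uniform on $d$ points. If $\Theta$ contains the vertices of an axis-parallel cube of side $\Delta\le\frac12\sqrt{d/N}$, then $\mathcal R(N;q,\Theta)\ge\Delta/4$.*

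*Proof.* By (F1), adjacent vertices give data laws with divergence at most $(N/d)(4\Delta^2/3)\le1/3$. Apply (F2) to each edge and average over the vertices and coordinates. $\square$

**Lemma 5.2.** *Suppose that one feature map makes the lock of depth $k$ with lane distribution $q$ realizable for every $\theta\in\Theta$. Then*
$$\mathcal E_{\rm TD}(n)\ge\frac{1-x}2\,\gamma^k\,\mathcal R(2nx^k;q,\Theta).$$
*The same bound holds for learners given a stationary behavior trajectory of length $n$.*

*Proof.* The levels of the sampled states have a law that does not depend on $\theta$. Let $B$ be the event that at most $2nx^k$ transitions start at level $k$. By (3) and Markov's inequality, $\mathbb P(B)\ge1/2$.

Given an off-policy learner, build a regression learner as follows. Draw the levels conditionally on $B$. Use one labeled example for the lane and reward of each transition from level $k$, and draw the other lanes from $q$. Run the off-policy learner and return $\hat\theta_i=\gamma^{-k}\hat V(0,i)$.

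The simulated data have exactly the conditional law given $B$. By (3),
$$\|\hat V-V^\pi\|_1\ge(1-x)\gamma^k\sum_iq(i)|\hat\theta_i-\theta_i|,$$
which proves the bound.

For a trajectory, draw the levels and actions conditionally on $B$. Assign one lane to each stretch between resets, using a labeled example whenever that stretch contains a transition from level $k$. $\square$

Call $\mathcal F$ *positively homogeneous* if $tu\in\mathcal X$ and $f(tu)=tf(u)$ for all $u\in\mathcal X$, $t\in[0,1]$ and $f\in\mathcal F$. Norm-bounded linear classes in any dimension are examples. So are convex hulls of bounded families of bias-free ReLU networks on a ball.

**Theorem 5.3.** (The supervised learning curve determines the off-policy error). *Let $\mathcal F$ be convex and positively homogeneous, with more than one element. Put*
$$\Gamma(n)=\max_{k\ge0}\gamma^k\,\mathcal R_{\mathcal F}(2nx^k).$$
*Then*
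$$\frac{1-x}2\,\Gamma(n)\le\mathcal E_{\rm TD}(n)\le C\log^2(2n)\,\Gamma(n).$$
*Tail-TD attains the upper bound. The constant $C$ depends only on $\gamma$, $x$ and the maximum-norm diameter of $\mathcal F$.*

*Proof.* Given inputs $(u_i)$, set $\phi(j,i)=\gamma^{k-j}u_i$ and $\phi(\bot)=0$. By (3) and homogeneity, $f$ realizes the lock with $\theta_i=f(u_i)$. Lemma 5.2 gives the lower bound.

For the upper bound, let $\operatorname{fat}(\tau)$ be the fat-shattering dimension. It is the largest $d$ for which there are inputs $u_1,\dots,u_d$ and levels $t_i$ such that every $\sigma\in\{\pm1\}^d$ has some $f_\sigma\in\mathcal F$ with $\sigma_i(f_\sigma(u_i)-t_i)\ge\tau$ for all $i$. The covering theorem of Alon et al. [1997] gives an absolute constant $C_1$ with
$$H(b)\le C_1\big(1+\operatorname{fat}(b/4)\big)\log^2\frac{4n}{xb}\qquad(0<b\le1).\tag{13}$$
See also Anthony and Bartlett [1999, Theorem 12.8].

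On a shattered set, $\max_\sigma\langle w,f_\sigma-t\rangle\ge\tau\sum_i|w_i|$ for every vector $w$. By separation, the convex hull of the $f_\sigma$ contains $t+[-\tau,\tau]^d$. Since $\mathcal F$ is convex, its restriction to these inputs contains that cube.

Fix $0<N\le n$ and write $R=\mathcal R_{\mathcal F}(2N)$. Lemma 5.1 gives, for every $\tau>0$,
$$R\ge\min\Big\{\frac\tau2,\ \frac18\sqrt{\frac{\operatorname{fat}(\tau)}{2N}}\Big\}.$$
If $\tau$ is a third of the diameter, then $\operatorname{fat}(\tau)\ge1$, so $R\ge C^{-1}\min\{1,N^{-1/2}\}$. Taking $\tau=4R$ instead gives $\operatorname{fat}(4R)\le128NR^2$.

If $N<1$ or $16R>1$, then $\eta(N)\le1\le CR$. Otherwise, take $b=16R$ in (13). Since $b\ge C^{-1}n^{-1/2}$ and $NR^2\ge C^{-1}$, we get $H(b)+1\le CNR^2\log^2(2n)$. In all cases,
$$\eta(N)\le C\log(2n)\,\mathcal R_{\mathcal F}(2N).$$

Finally, $\mathcal R_{\mathcal F}(2nx^k)$ is constant in $k$ once $2nx^k<1$, which happens after $O(\log 2n)$ steps. Hence $\sum_k\gamma^k\mathcal R_{\mathcal F}(2nx^k)\le C\log(2n)\,\Gamma(n)$. Substituting in (8) completes the proof. $\square$

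The lower bound needs some hypothesis beyond convexity. If $\mathcal F$ consists of constants, then $V^\pi$ is the mean reward divided by $1-\gamma$, and it can be learned at the rate $n^{-1/2}$ for every $p$.

### 5.2 ABOUT THE NECESSITY OF BOOTSTRAPPING

The next assumption says that the exponent $\beta$ is attained and that part of the input space can display any small value.

**Assumption 5.4.** *The class contains the zero function. There are $h_0\in(0,\frac12]$, $c_*>0$ and inputs $v_t$ for $0\le t\le h_0$ with the following property. For every $h\in(0,h_0]$ there are $d\ge\max\{2,c_*h^{-\beta}\}$ inputs $u_1,\dots,u_d$ such that, for each $\sigma\in\{0,1\}^d$, some $f\in\mathcal F$ satisfies*
$$f(u_i)=h\sigma_i\ \text{ for all } i,\qquad f(v_t)=t\ \text{ for all } t.$$

A Hölder ball of smoothness $\alpha$ on $[0,1]^D$ satisfies Assumption 4.3 with $\beta=D/\alpha$ [Kolmogorov and Tikhomirov, 1959]. It also satisfies Assumption 5.4. Place one fixed smooth bump of small height $h_0$ in one half of the cube. In the other half, place disjoint bumps of height $h$ and width of order $h^{1/\alpha}$.

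**Theorem 5.5.** (Rates with and without bootstrapping). *Under Assumptions 4.3 and 5.4,*
$$\mathcal E_{\rm TD}(n)\asymp n^{-1/\max\{p,\,2+\beta\}}\qquad(p\ne2+\beta),\tag{14}$$
$$\mathcal E_{\rm MC}(n)\asymp n^{-1/(\max\{p,2\}+\beta)}\qquad(p\ne2).\tag{15}$$
*In the excluded cases, the lower bounds still hold and the upper bounds hold with an extra factor $\log n$. In particular, if $x<\gamma^2$, every Monte Carlo learner is suboptimal by a power of $n$.*

*Proof.* *Upper bound in (14).* This is Corollary 4.4.

*Lower bound in (14).* We apply Lemmas 5.1 and 5.2 twice, with $\phi(\bot)=v_0$.

First take depth $0$, uniform lanes with features $u_1,\dots,u_d$, and $\Theta=\{0,h\}^d$. The condition $h\le\frac12\sqrt{d/(2n)}$ holds when $h$ is a small constant times $n^{-1/(2+\beta)}$. This gives a lower bound of that order.

Next take one lane, $\Theta=\{0,h_0\}$, and the least depth $k$ with $2nx^k\le1$. Give level $j$ the feature $v_{\gamma^{k-j}h_0}$. The zero function realizes $\theta=0$, and a function with $f(v_t)=t$ realizes $\theta=h_0$. The error is at least $(1-x)\gamma^kh_0/8$, and $\gamma^k\ge\gamma(2n)^{-1/p}$.

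*Lower bound in (15).* Fix $k\ge0$ and $\Delta\in(0,h_0]$, and put $h=\gamma^k\Delta$. Take the inputs of Assumption 5.4 for this $h$, and let $d'=\lfloor d/2\rfloor\ge c_*h^{-\beta}/3$. Use a lock of depth $k$ with $2d'$ uniform lanes. For $\sigma\in\{0,1\}^{d'}$, set
$$\theta_{2l-1}=\Delta\sigma_l,\qquad\theta_{2l}=\Delta(1-\sigma_l),$$
and choose the features
$$\phi(0,i)=u_i,\qquad\phi(j,i)=v_{\gamma^{k-j}\theta_i}\ \ (j\ge1),\qquad\phi(\bot)=v_0.$$
By (3) and Assumption 5.4, every such problem is realizable.

Consider one record. Its initial level and its actions have a law that does not depend on $\sigma$. Given these, the stretches between resets are independent, and they are of two types.

- A stretch may follow a reset, or be the initial stretch and start outside level $0$. It affects the record only through the mean $\theta_i$ of its lane, if it has one. This mean is uniform on $\{0,\Delta\}$ for every $\sigma$, so the stretch carries no information.
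- An initial stretch starting at level $0$ reveals its lane. It reveals a reward with mean $\theta_i$ only if the first $k+1$ actions are all *go*.

By (F1), changing one coordinate $\sigma_l$ therefore changes the law of the $n$ records by a KL divergence of at most $4nx^k\Delta^2/(3d')$. This is at most $1/3$ whenever
$$nx^k\Delta^2\le c_*h^{-\beta}/12.\tag{16}$$
Changing $\sigma_l$ changes the values at $u_{2l-1}$ and $u_{2l}$ by $h$. Level $0$ has mass $1-x$, so (F2), averaged over $\sigma$ and the lanes, gives $\mathcal E_{\rm MC}(n)\ge(1-x)h/4$ under (16).

With $k=0$, condition (16) permits $h\asymp n^{-1/(2+\beta)}$. With $\Delta=h_0$, we have $x^k=(h/h_0)^p$, and the least $k$ satisfying (16) gives $h\asymp n^{-1/(p+\beta)}$. The larger of these is the claimed bound.

*Upper bound in (15).* Put $\bar p=\max\{p,2\}$ and $b=n^{-1/(\bar p+\beta)}$. Let $k\ge1$ be least with $\gamma^k\le b$. From each record, compute
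$$G=\sum_{t<k}\gamma^t\rho_0\cdots\rho_t\,r_{t+1}.$$
Then $|\mathbb E[G\mid s_0]-V^\pi(s_0)|\le b$. The product $\rho_0\cdots\rho_t$ has conditional mean 1 and is at most $x^{-t-1}$. Hence
$$|G|\le\sum_{t<k}\gamma^tx^{-t-1}\le Cb^{1-\bar p},\qquad\mathbb E[G^2\mid s_0]^{1/2}\le\sum_{t<k}\gamma^tx^{-(t+1)/2}\le Cb^{1-\bar p/2}.$$
The last bound has an extra factor $\log n$ if $p=2$.

Build the level-$0$ tests of Section 3.3 at radius $b$ on the initial features. Their entries are $\pm1/n$. Define $L_0$ as in (5), with $G_i-f(z_i)$ in place of $\delta_i(f)$, and let $\hat f$ minimize it to within $b$.

Let $f^\circ$ realize $V^\pi$. The argument for (10), now without a successor term, gives
$$\frac1n\sum_i|\hat f(z_i)-f^\circ(z_i)|\le5b+2L_0(f^\circ).$$
Condition on the initial states and apply Bernstein's inequality to each test. Since $(H(b)+1)/n\le Cb^{\bar p}$,
$$\mathbb EL_0(f^\circ)\le b+Cb^{1-\bar p/2}\sqrt{\frac{H(b)+1}n}+Cb^{1-\bar p}\,\frac{H(b)+1}n\le Cb.$$
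Lemma 4.1 with $m=1$ transfers the bound to $d_\mu$ at an additional cost of $O(b)$. $\square$

For example, the two-state counterexample studied by Chen et al. [2023] has $\gamma=0.9$ and $x=1/2$, so $p\approx6.58$. With these parameters, take the class of Lipschitz functions of five features. Tail-TD needs order $\epsilon^{-7}$ transitions, as supervised regression does. In the worst case, every Monte Carlo learner needs about $\epsilon^{-11.58}$ rollouts.

The separation also holds for linear approximation. Take $f(u)=\langle\omega,u\rangle$ on the unit ball of $\ell_2$, with $\|\omega\|\le\frac12$. Assumption 5.4 holds with $\beta=2$ and $h_0=\frac14$, using coordinate vectors $u_i=\mathbf e_i$ and $v_t=4t\,\mathbf e_0$. Since $\operatorname{fat}(\tau)\le1/(4\tau^2)$, (13) gives Assumption 4.3 up to a factor $\log^2n$ at the radii used above. Up to logarithms, the two rates are therefore $n^{-1/\max\{p,4\}}$ and $n^{-1/(\max\{p,2\}+2)}$.

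## 6 CONCLUSIONS AND FUTURE WORK

The inequality behind MRetrace suffices to learn the true value function under realizability. Looking $k$ steps ahead costs a factor $x^k$ in sample size and is discounted by $\gamma^k$. For prediction with convex homogeneous classes, this accounting is exact up to logarithms. For the rich classes of Theorem 5.5, bootstrapping improves the minimax exponent whenever $x<\gamma^2$, and it attains the supervised rate whenever $\gamma^{2+\beta}<x$.

Several questions remain open.

1. Tail-TD may use exponentially many tests, and we have no efficient implementation for general classes.
2. Our upper bounds assume independent transitions. Markov data remain to be treated.
3. Our lower bounds concern prediction and the worst pair of policies with a given $x$. We prove no matching bound for control or for a fixed stochastic target policy.
4. The logarithmic factors in Theorem 5.3 and at the boundaries in Theorem 5.5 are not settled.
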